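# A Short Analysis of Thompson Sampling with Bayesian Change-Point Detection in Non-stationary Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Alami (2023) studies Thompson sampling with forced exploration and a Bayesian change-point detector on piece-wise stationary Bernoulli bandits. The main theorem there bounds the number of sub-optimal pulls by the exploration cost, the detection delays, and one term $(1+\varepsilon)\log T/\mathrm{kl}$ per restart. We give a self-contained proof of about one page, with the same leading constant, for every detector and every prior with positive density. The hard step of earlier analyses of Thompson sampling is replaced by the Cauchy–Schwarz inequality and a geometric series. The theorem is false exactly as printed, so we prove it with three corrections and show by counterexample that each is needed. The announced regret rate $\mathcal O(\sqrt{AK_TT})$, for $A$ arms and $K_T$ stationary segments, also fails for this strategy. We prove the rate $\mathcal O(\sqrt{AK_TT\log T})$ and show that no exploration rate improves its dependence on $T$.

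**Keywords:** Non-stationary bandits, Thompson sampling, change-point detection.

## 1. Introduction and related work

In a piece-wise stationary bandit, the mean rewards of the arms jump at unknown times. One response is to run a stationary algorithm, monitor each arm with a change-point detector, and erase the data of an arm when its detector raises an alarm. The strategy `Bayesian-CPD-TS` of Alami (2023) does this with Thompson sampling and the detector `RBOCPD` of Alami et al. (2020). Its analysis relies on the stationary theorem of Kaufmann et al. (2012), as Remark 1 of that paper states. A self-contained proof must therefore also analyse Thompson sampling itself.

**Analyses of Thompson sampling.** The difficulty is to show that an unlucky optimal arm is not neglected for long. Kaufmann et al. (2012) prove a tail bound on its number of pulls. Agrawal and Goyal (2013) instead reduce the question to the expected posterior odds that the optimal arm lies below a threshold; see also Lattimore and Szepesvári (2020, Chapter 36). Their estimate of these odds (Lemma 4 of the arXiv version) uses the Beta–binomial identity, two ranges of sample sizes, four partial sums and sharp binomial estimates. Gulati et al. (2026) also bound the odds by splitting according to the number of successes.

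We keep the reduction of Agrawal and Goyal and replace the estimate. Bounding the denominator of a posterior by convexity is a classical device (Ghosal et al., 2000), and likelihood-ratio arguments for Thompson sampling appear in Liu and Li (2015) and Jaiswal et al. (2023). We have not seen the resulting Lemma 1(a) elsewhere.

**Analyses of actively adaptive policies.** The decomposition into exploration, delays and false alarms goes back to Liu et al. (2018). Besson et al. (2022) control delays by induction on a good event, and we follow them. Huang et al. (2025) give a modular analysis that takes a stationary regret bound as input. It uses global restarts and hides the exploration samples from the bandit algorithm, so it does not cover the present strategy. The principle that an undetected change causes little bias, which we use in Corollary 1(b), appears in Gafni et al. (2026).

**Contributions and outline.** The main contribution is the proof of Theorem 1, whose only external tools are the Cauchy–Schwarz and Hoeffding inequalities. Sections 2 and 3 describe the model and the strategy. Section 4 states the results, numbered as in Alami (2023). Section 5 shows why the printed statements must be corrected, and Section 6 concludes. The appendices contain all proofs. Our comparisons refer to the main text of Alami (2023); we have not seen its supplement.

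## 2. The piece-wise stationary bandit problem

There are $A\ge2$ arms and $T$ rounds. Arm $a$ has mean $\mu_{a,t}\in[0,1]$ at round $t$, and the learner pulls arm $A_t$. The horizon splits into $K_T$ maximal *segments* on which no mean changes. On segment $k$, arm $a$ has mean $\theta_{a,[k]}$ and the largest mean is $\theta^\star_{[k]}$.

Arm $b$ changes its mean at rounds $\tau_{b,1}<\dots<\tau_{b,NC_{b,T}}$, and we put $\tau_{b,0}=1$. These rounds cut the horizon into $NC_{b,T}+1\le K_T$ *stretches* of arm $b$.

**Assumption 1 (Bernoulli rewards).** The rewards are independent, with laws $\mathcal B(\mu_{a,t})$.

**Assumption 2 (Spaced change-points).** $\tau_{b,k}-\tau_{b,k-1}\ge 2d$ for all $b$ and $1\le k\le NC_{b,T}$, with $d$ as in (3).

**Assumption 3 (Detectability).** Every change of a mean has size at least $\lambda\in(0,1]$.

Alami (2023) draws the change-points at random and requires, informally, that enough samples can be collected between them. The bounds there depend on the realised means, so we condition on these. Assumption 2 makes the informal requirement quantitative. Theorem 1 uses Assumption 1 only.

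**Regret.** Let $\overline N_{a,T}$ count the pulls of $a$ at rounds where $\mu_{a,t}<\max_b\mu_{b,t}$. Then
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big(\max_b\mu_{b,t}-\mu_{A_t,t}\Big)\le\sum_a\mathbb E[\overline N_{a,T}].$$
With $\mathrm{kl}$ the Bernoulli Kullback–Leibler divergence, put
$$\mathrm{kl}_a=\min\big\{\mathrm{kl}(\theta_{a,[k]},\theta^\star_{[k]}):\theta_{a,[k]}<\theta^\star_{[k]}\big\}.$$
In the degenerate case where this minimum is infinite, $\mathrm{kl}_a$ stands for an arbitrary finite positive number.

## 3. The framework of Thompson sampling with change-point detection

For a binary word $w$ of length $|w|=n$ with $S$ ones, write $\bar w=S/n$ and $\ell_w(u)=u^S(1-u)^{n-S}$. The *buffer* of an arm is the word formed by its rewards since its last restart.

### 3.1. The bandit subroutine

Fix a prior $\pi$ with a positive density on $(0,1)$, for instance $\mathrm{Beta}(s_0,f_0)$. If arm $b$ has buffer $w$ at the start of round $t$, its posterior is $\Pi_{b,t}(du)\propto\ell_w(u)\,\pi(du)$. Given the history $\mathcal H_t$ before round $t$, the indices $\mathfrak I_{b,t}\sim\Pi_{b,t}$ are drawn independently.

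### 3.2. The change-point detector

The product of the Laplace predictions along $w$ is
$$Q(w)=\int_0^1\ell_w(u)\,du=\frac1{(n+1)\binom nS}.$$
Once its weight recursion is unrolled, `RBOCPD` raises an alarm when the buffer has a split $ww'$ into non-empty words such that
$$B(w,w'):=\log\frac{Q(w)Q(w')}{Q(ww')}>\log\frac1\eta. \tag{1}$$
The hyper-parameter $\eta$ may depend on $|w|$ and $|w'|$. Alami (2023) does not give its value. For Theorem 2 and Corollary 1 we fix $\delta\in(0,1)$ and allow any choice with
$$3L\le\log(1/\eta)\le4L,\qquad L=\log(3AK_TT^3/\delta). \tag{2}$$
An example is $\eta=e^{-3L}/|ww'|$.

### 3.3. The combined strategy

Each round is independently *forced* with probability $\alpha$, in which case $A_t$ is uniform. Otherwise $A_t=\arg\max_b\mathfrak I_{b,t}$. The reward is appended to the buffer of $A_t$, which is emptied if the detector raises an alarm on it. We put
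$$m=\lceil24L/\lambda^2\rceil,\qquad d=\lceil2Am/\alpha\rceil\le\frac{51AL}{\alpha\lambda^2}. \tag{3}$$

**Notations 1.** For $k\ge1$, arm $b$ is *stale* from round $\tau_{b,k}$ up to and including its first alarm in that stretch, or throughout the stretch if there is none. The *delay* $D_{b,k}$ is the number of these rounds. At all other rounds the arm is *fresh*. An alarm of a fresh arm is *false*, and $F_T$ is the total number of false alarms.

## 4. Performance Analysis

Theorem 1 bounds the sub-optimal pulls in terms of delays and false alarms. Theorem 2 controls these two quantities, and Corollary 1 gives the regret.

**Theorem 1 (Pulls of a sub-optimal arm).** *Under Assumption 1, for every detector, every $\alpha\in[0,1)$, every arm $a$ and every $\varepsilon>0$,*
$$\mathbb E[\overline N_{a,T}]\le\frac{\alpha T}A+\sum_{b=1}^A\sum_{k=1}^{NC_{b,T}}\mathbb E[D_{b,k}]+\big(NC_{a,T}+1+\mathbb E[F_T]\big)(1+\varepsilon)\frac{\log T}{\mathrm{kl}_a}+C,$$
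*where $C$ depends only on $\varepsilon$, the prior and $(\theta^\star_{[k]},\theta_{a,[k]})_{k\le K_T}$.*

**Remark 1.** The printed theorem concerns Beta priors and `RBOCPD`, and has $\log T+\log\log T$ in place of $\log T$. In these respects Theorem 1 is stronger. It also makes three corrections, each shown necessary in Section 5:

1. $NC_{a,T}$ becomes $NC_{a,T}+1$, since the first stretch must also be learned.
2. The delays of the other arms are counted, since $a$ can become sub-optimal without changing.
3. The endpoint $\varepsilon=0$ is excluded.

**Theorem 2 (False alarms and delays).** *Under Assumption 1 and the tuning (2), $\mathbb E[F_T]\le\delta$. If Assumptions 2 and 3 also hold, every delay satisfies*
$$\mathbb E[D_{b,k}]\le d+1=\mathcal O\Big(\frac{A\log(AT/\delta)}{\alpha\lambda^2}\Big).$$

**Corollary 1 (Regret).** *Use the tuning (2). There is a constant $c$, depending only on the prior and on the set of values taken by the means, such that the following hold.*

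*(a) Under Assumptions 1–3,*
$$\mathcal R_T\le\alpha T+\frac{51AK_TL}{\alpha\lambda^2}+\sum_a\frac{2(NC_{a,T}+2)\log T}{\mathrm{kl}_a}+cAK_T.$$

*(b) Under Assumption 1 alone, with $\Delta$ the smallest positive gap $\theta^\star_{[k]}-\theta_{a,[k]}$,*
$$\mathcal R_T\le\alpha T+\frac{612AK_TL}{\alpha\Delta^2}+c.$$

**Discussion 1 (The resulting rates).** Fix the prior and the set of values of the means, and let $\delta\ge1/T$. The choice $\alpha=\sqrt{AK_T/T}$ of Alami (2023) gives $\mathcal R_T=\mathcal O(\sqrt{AK_TT}\log T)$. The choice $\alpha=\sqrt{AK_T\log T/T}$ gives $\mathcal R_T=\mathcal O(\sqrt{AK_TT\log T})$. If either formula gives $\alpha\ge1$, the corresponding bound is trivial. By part (b), both rates hold for arbitrary change times.

**Discussion 2 (Why the proof is short).** If $u<v<\theta$, the likelihood ratio of $u$ to $v$ has geometrically decreasing expectation under $\mathcal B(\theta)$. Cauchy–Schwarz bounds the posterior odds of underestimation by a mixture of such ratios. This handles all sample sizes and success counts at once, with no Beta or binomial estimates. The remaining estimate also concerns a single arm, so restarts only multiply the costs by their expected number. No conditioning on successful detection is needed for Theorem 1.

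## 5. Counterexamples to the printed statements

### 5.1. A stationary environment

**Proposition 1.** *Take two arms with constant means $(1/2,0)$, the prior $\mathrm{Beta}(s_0,1)$ with $s_0\ge1$, the tuning (2), and $\alpha=\delta=T^{-2}$. Then*
$$\mathbb E[\overline N_{2,T}]\ge\frac{\log T+(s_0-1)\log\log T}{\mathrm{kl}(0,1/2)}-\mathcal O(1).$$

The printed Theorem 1 gives $\mathcal O(1)$ here, so correction 1 is needed. With $s_0=3$, the case $\varepsilon=0$ fails even after corrections 1 and 2, and even with the $\log\log T$ term restored.

### 5.2. An environment with one change-point

Under $\mathbb P_0$, two arms have constant means $(1/2,1/4)$. Under $\mathbb P_\tau$, the second mean becomes $3/4$ at round $\tau$.

**Proposition 2.** *Take any detector with $\mathbb E_0[F_T]\le1$. On average over $\tau\in[T/4,3T/4]$, and hence for some such $\tau$, the following hold.*

*(a) If $\alpha=\sqrt{AK_T/T}=2/\sqrt T$, then $4\mathcal R_T\ge\mathbb E_\tau[\overline N_{1,T}]\ge(\frac1{16}-o(1))\sqrt T\log T$.*

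*(b) For every choice of $\alpha=\alpha(T)\in(0,1)$, $\mathcal R_T=\Omega(\sqrt{T\log T})$.*

Arm 1 never changes. With the tuning (2), the printed Theorem 1 would therefore give $\mathbb E_\tau[\overline N_{1,T}]\le\sqrt T+\mathcal O(\log T)$ in case (a), even after correction 1. So correction 2 is needed.

Part (a) also refutes the printed Corollary 1, which claims regret $\mathcal O(\sqrt T)$. Combined with our Theorem 1, it gives $\mathbb E_\tau[D_{2,1}]=\Omega(\alpha^{-1}\log T)$ under (2), so the factor $\log T$ in Theorem 2 is needed too.

## 6. Conclusion and Future Works

The corrected main theorem of Alami (2023) follows from two elementary posterior estimates and a count of restarts. When false alarms are controlled, the best worst-case growth of the strategy's regret, for fixed means and a fixed number of changes, is $\sqrt{T\log T}$. We have not decided whether $\varepsilon=0$, with the $\log\log T$ term, is admissible for the uniform prior. It would also be useful to extend Lemma 1 to other reward families.

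## Appendix A. Proof of Theorem 1

Let $S_n$, $\ell_n$ and $\Pi_n$ be the number of ones, the likelihood and the posterior after $n\ge0$ observations. Under $\mathbb P_\theta$ these observations are i.i.d. $\mathcal B(\theta)$.

**Lemma 1 (Posterior tails).**

*(a) Let $0<y<\theta\le1$, $h=(\theta-y)/3$ and $J=[y+h,y+2h]$. Then*
$$\sum_{n\ge0}\mathbb E_\theta\frac{\Pi_n[0,y]}{\Pi_n(y,1]}\le\frac1{4h^2\pi(J)}.$$

*(b) Let $0\le\theta<x<z<y<1$ and $\rho=\mathrm{kl}(x,y)-\mathrm{kl}(x,z)>0$. If $S_n\le nx$, then $\Pi_n(y,1]\le e^{-n\rho}/\pi[x,z]$. Moreover,*
$$\sum_{n\ge0}\mathbb P_\theta\Big(\Pi_n(y,1]>\frac1T\Big)\le\frac{\log(T/\pi[x,z])}\rho+1+\frac1{2(x-\theta)^2}.$$

*Proof.* (a) By Cauchy–Schwarz, $\pi(J)^2\le\int_J\ell_n\,d\pi\int_J\ell_n^{-1}\,d\pi$. Hence
$$\frac{\Pi_n[0,y]}{\Pi_n(y,1]}\le\frac{\int_0^y\ell_n\,d\pi}{\int_J\ell_n\,d\pi}\le\frac1{\pi(J)^2}\int_0^y\!\!\int_J\frac{\ell_n(u)}{\ell_n(v)}\,\pi(dv)\,\pi(du).$$
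For $u\le y$ and $v\in J$, independence gives
$$\mathbb E_\theta\frac{\ell_n(u)}{\ell_n(v)}=\Big(\theta\frac uv+(1-\theta)\frac{1-u}{1-v}\Big)^n=\Big(1-\frac{(v-u)(\theta-v)}{v(1-v)}\Big)^n\le(1-4h^2)^n.$$
Integrate, and sum the geometric series.

(b) If $S_n\le nx$, then $\ell_n$ is non-increasing on $[x,1]$, so
$$\Pi_n(y,1]\le\frac{\ell_n(y)}{\pi[x,z]\,\ell_n(z)}\le\frac{e^{-n\rho}}{\pi[x,z]}.$$
The last step holds because $\ell_n(y)/\ell_n(z)$ increases with $S_n$ and equals $e^{-n\rho}$ at $S_n=nx$. This bound exceeds $1/T$ only for $n<\log(T/\pi[x,z])/\rho$. Finally, Hoeffding's inequality gives
$$\sum_{n\ge0}\mathbb P_\theta(S_n>nx)\le\sum_{n\ge1}e^{-2n(x-\theta)^2}\le\frac1{2(x-\theta)^2}.\qquad\blacksquare$$

We generate the rewards as follows. Each stretch of each arm has its own infinite i.i.d. *tape* with the appropriate mean, and the pulls of that arm during the stretch read the tape in order. Given $\mathcal H_t$, the unread part of a tape is still i.i.d.

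**Lemma 2 (Counting restarts).** *Let $I$ be a stretch of arm $b$ with mean $\theta$, and let $F_I$ be the number of false alarms of $b$ in $I$. For every measurable $g\ge0$,*
$$\mathbb E\sum_{t\in I}\mathbb I\{A_t=b,\ b\text{ fresh}\}\,g(\Pi_{b,t})\le(1+\mathbb E[F_I])\sum_{n\ge0}\mathbb E_\theta\,g(\Pi_n).$$

*Proof.* The false alarms cut the fresh rounds of $I$ into at most $1+F_I$ runs, each starting with an empty buffer. The successive pulls of $b$ in a run starting at round $r$ use the posteriors built from the first $0,1,2,\dots$ entries of the tape that were unread at $r$. Given $\mathcal H_r$, this run therefore contributes at most $\sum_n\mathbb E_\theta\,g(\Pi_n)$ in expectation. Whether a run starts at $r$ is determined by $\mathcal H_r$. Sum over $r$. ∎

*Proof of Theorem 1.* Put $\kappa=\mathrm{kl}_a/(1+\varepsilon/2)$. Let $\theta$ be a mean that $a$ has while sub-optimal, and let $\theta^\circ$ be the smallest optimal mean among the rounds where this happens. Since $\mathrm{kl}(\theta,\theta^\circ)>\kappa$, we can choose
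$$\theta<x<z<y<\theta^\circ\quad\text{with}\quad\mathrm{kl}(x,y)-\mathrm{kl}(x,z)\ge\kappa,$$
by taking $x,z$ close to $\theta$ and $y$ close to $\theta^\circ$. The threshold $y$ is thus constant on each stretch of $a$. Stretches in which $a$ is never sub-optimal are ignored.

Fix an optimal arm $b$ on each segment. Assign each sub-optimal pull of $a$ to the first of the following types that applies.

*Type 1: the round is forced.* The expected number of these pulls is at most $\alpha T/A$.

*Type 2: some arm is stale.* The number of such rounds is at most the sum of all delays.

*Type 3: $\mathfrak I_{a,t}>y$.* The rounds with $\Pi_{a,t}(y,1]\le1/T$ contribute at most $1$ in total expectation. For the others, apply Lemma 2 with $g(\Pi)=\mathbb I\{\Pi(y,1]>1/T\}$ to each stretch of $a$, and then Lemma 1(b). The expected number of pulls of this type is at most
$$1+\big(NC_{a,T}+1+\mathbb E[F_T]\big)\Big(\frac{\log T}\kappa+c_1\Big).$$

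*Type 4: all remaining pulls.* Here the round is unforced, $b$ is fresh, and every index is at most $y$. We use the comparison of Agrawal and Goyal (2013). Let $V_t$ be the event that the round is unforced and all indices other than that of $b$ are at most $y$. Given $\mathcal H_t$, this event is independent of $\mathfrak I_{b,t}$. So, with $g(\Pi)=\Pi[0,y]/\Pi(y,1]$,
$$\mathbb P(V_t,\ \mathfrak I_{b,t}\le y\mid\mathcal H_t)=g(\Pi_{b,t})\,\mathbb P(V_t,\ \mathfrak I_{b,t}>y\mid\mathcal H_t)\le g(\Pi_{b,t})\,\mathbb P(A_t=b\mid\mathcal H_t).$$
Freshness is determined by $\mathcal H_t$, the segment lies in one stretch of $b$, and the mean of $b$ exceeds $y$. By Lemmas 2 and 1(a), each segment contributes at most $c_2(1+\mathbb E[F_T])$.

Since $NC_{a,T}+1\le K_T$, Types 3 and 4 together contribute at most
$$\big(NC_{a,T}+1+\mathbb E[F_T]\big)\Big(1+\frac\varepsilon2\Big)\frac{\log T}{\mathrm{kl}_a}+c_3K_T\big(1+\mathbb E[F_T]\big). \tag{4}$$
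Here $c_3=1+c_1+c_2$ depends only on $\varepsilon$, $\pi$ and the set of pairs $(\theta_{a,[k]},\theta^\star_{[k]})$.

Let $C=\exp(2c_3K_T\mathrm{kl}_a/\varepsilon)$. If $T\ge C$, replacing $\varepsilon/2$ by $\varepsilon$ absorbs the last term of (4). If $T<C$, then $\overline N_{a,T}<C$. ∎

When $\mathbb E[F_T]\le1$, (4) shows that $C=2c_3K_T$ suffices.

## Appendix B. Proofs of Theorem 2 and Corollary 1

We use three standard inequalities:

- Pinsker's inequality, $\mathrm{kl}(p,q)\ge2(p-q)^2$.
- Chernoff's bound, $\mathbb P(|w|\,\mathrm{kl}(\bar w,\theta)>L)\le2e^{-L}$, for an i.i.d. $\mathcal B(\theta)$ word $w$ of fixed length.
- The bound $\mathbb P(X\le\mathbb E[X]/2)\le e^{-\mathbb E[X]/8}$, for binomial $X$.

**Lemma 3.** *Suppose Assumption 1 and (2) hold, and define $m,d$ by (3) for any $\lambda\in(0,1]$. On an event $\mathcal G$ of probability at least $1-\delta/T$:*

1. *every arm is pulled at least $m$ times in any $d$ consecutive rounds;*
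2. *there is no false alarm;*
3. *if, at the start of a round, a buffer begins or ends with at least $m$ rewards from one stretch of mean $\theta$, then its average differs from $\theta$ by less than $\lambda/2$.*

*Proof.* Let $\mathcal G$ be the event that item 1 holds and that $|w|\,\mathrm{kl}(\bar w,\theta)\le L$ for every window $w$ within the first $T$ entries of every tape, where $\theta$ is the mean of that tape. The number of forced pulls of an arm in $d$ rounds is binomial with mean at least $2m$. It is therefore below $m$ with probability at most $e^{-m/4}\le e^{-L}$. There are at most $AK_T$ tapes, so
$$\mathbb P(\mathcal G^c)\le(AT+2AK_TT^2)e^{-L}\le\delta/T.$$

Since $\binom nS\ell_w(u)\le1$, we have $\ell_w(\bar w)/(|w|+1)\le Q(w)\le\ell_w(\bar w)$. Hence $B(w,w')$ differs by at most $2\log(T+1)\le L$ from
$$G(w,w')=\log\frac{\ell_w(\bar w)\,\ell_{w'}(\bar w')}{\max_u\ell_{ww'}(u)}=\min_u\big\{|w|\,\mathrm{kl}(\bar w,u)+|w'|\,\mathrm{kl}(\bar w',u)\big\}.$$
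The minimum is attained at the average of $ww'$.

The buffer of a fresh arm is a window of one tape. On $\mathcal G$, taking $u=\theta$ gives $G\le2L$, so $B\le3L$ for every split. This proves item 2.

A buffer present at the start of a round has not triggered (1), so $G\le5L$ for each of its splits. By Pinsker's inequality, its average is within $\sqrt{5L/(2m)}$ of the average of the piece named in item 3. (This is trivial if the piece is the whole buffer.) On $\mathcal G$, the average of that piece is within $\sqrt{L/(2m)}$ of $\theta$. The sum of the two distances is at most $(\sqrt5+1)\lambda/\sqrt{48}<\lambda/2$. ∎

*Proof of Theorem 2.* Since $F_T\le T$, item 2 gives $\mathbb E[F_T]\le\delta$.

Put $D_{b,0}=0$. We show by induction on $k$ that $D_{b,k}\le d$ on $\mathcal G$. By the induction hypothesis and Assumption 2, arm $b$ is fresh with an empty buffer at round $\tau_{b,k-1}+D_{b,k-1}\le\tau_{b,k}-d$. By item 2, it raises no further alarm before $\tau_{b,k}$.

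Suppose $D_{b,k}>d$. By item 1, the buffer at round $\tau_{b,k}+d$ begins with $m$ rewards of the old mean and ends with $m$ rewards of the new mean. By item 3 these means differ by less than $\lambda$, contradicting Assumption 3. Thus $\mathbb E[D_{b,k}]\le d+T\,\mathbb P(\mathcal G^c)\le d+1$. ∎

*Proof of Corollary 1.* (a) Sum the four types of Appendix A over the arms. Forced rounds cost at most $\alpha T$. On $\mathcal G$, an arm can be stale only in the first $d$ rounds after one of the $K_T-1$ break-points. So Type 2 costs at most $(K_T-1)d+1\le K_Td$ for all arms together. For Types 3 and 4, use (4) with $\varepsilon=2$ and $\mathbb E[F_T]\le1$.

(b) Apply Lemma 3 with $\lambda=\Delta/2$. Call an arm *ready* if its buffer holds at least $m$ rewards from its current stretch. On $\mathcal G$, each arm restarts at most once per segment. Within a segment, each arm is therefore pulled at most $2m$ times while not ready, and a fixed optimal arm is not ready in at most $2d$ rounds. These rounds cost at most $K_T(2Am+2d)\le3K_Td$. Forced rounds and $\mathcal G^c$ cost at most $\alpha T+1$.

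At any other sub-optimal pull, the pulled arm and the optimal arm both have at least $m$ buffered rewards, with averages within $\Delta/4$ of their means. Either the index of the former exceeds its mean by at least $\Delta/2$, or the index of the latter falls short of its mean by at least $\Delta/2$.

Apply the first claim of Lemma 1(b) with $(x,z,y)=(\theta+\frac\Delta4,\theta+\frac{3\Delta}8,\theta+\frac\Delta2)$, exchanging zeros and ones for the optimal arm. In general,
$$\rho=\int_z^y\frac{u-x}{u(1-u)}\,du\ge4(z-x)(y-z), \tag{5}$$
so here $m\rho\ge m\Delta^2/16\ge6L$. Given any history with such a buffer, the deviation has probability at most $e^{-6L}/p$, where $p>0$ is the least prior mass of a subinterval of $[0,1]$ of length $\Delta/8$. The sum over arms and rounds is at most $1/p$. ∎

## Appendix C. Proofs of the counterexamples

*Proof of Proposition 1.* With probability at least $1-2/T$ there is no forced round and no alarm. At a cost of $\mathcal O(1)$, we may therefore study plain Thompson sampling.

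Let $T$ be large, put $y=1/2+1/\log T$, and let $M$ count the rounds with $\mathfrak I_{1,t}>y$. Those in which arm 2 is pulled have expected number $\mathcal O(\log T)$, by Theorem 1. For the rest, apply the Type 3 argument to arm 1, with $x,z$ trisecting $[1/2,y]$. Lemma 1(b) and (5) give $\mathbb E[M]=\mathcal O(\log^3T)$.

After $i\le2\log_2T$ pulls, arm 2 has posterior $\mathrm{Beta}(s_0,i+1)$. Writing $\mathrm B$ for the Beta function, its mass above $y$ is
$$q_i\ge\frac{y^{s_0-1}(1-y)^{i+1}}{(i+1)\,\mathrm B(s_0,i+1)}=\Omega\big((i+1)^{s_0-1}2^{-i}\big).$$
In a round where arm 2 has $i$ earlier pulls and $\mathfrak I_{1,t}\le y$, it is pulled with probability at least $q_i$. The expected number of such rounds is thus at most $1/q_i$. If $\overline N_{2,T}\le n$, every round is either of this kind for some $i\le n$ or counted in $M$. Hence, for $n\le2\log_2T$,
$$T\,\mathbb P(\overline N_{2,T}\le n)\le\mathbb E[M]+\sum_{i\le n}\frac1{q_i}=\mathcal O\Big(\log^3T+\frac{2^n}{(n+1)^{s_0-1}}\Big).$$
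With $n^*=\lfloor\log_2(T(\log T)^{s_0-1})\rfloor$, we obtain
$$n^*-\mathbb E[\overline N_{2,T}]\le\sum_{n<n^*}\mathbb P(\overline N_{2,T}\le n)=\mathcal O(1).\qquad\blacksquare$$

*Proof of Proposition 2.* We change measure on a block, in the manner of Lai (1998) and Garivier and Moulines (2011). Put
$$j=\tfrac14\log T,\qquad W=\big\lfloor j\min(1/\alpha,\,T^{2/3})\big\rfloor.$$
For large $T$, the block $[\tau,\tau+W)$ lies within the horizon.

Let $U$ be the total number of unforced pulls of arm 2. Its forced pulls have expected number exactly $\alpha T/2$, so Theorem 1 gives $\mathbb E_0[U]=\mathcal O(\log T)$, uniformly in $\alpha$.

Let $E_\tau$ be the event that the block contains an unforced pull of arm 2, and that the first such pull is preceded in the block by at most $j$ pulls of arm 2. This event is decided after at most $j$ post-change rewards of arm 2, each with likelihood ratio at most $3$. Hence $\mathbb P_\tau(E_\tau)\le3^j\,\mathbb P_0(E_\tau)$. Also $\sum_\tau\mathbb P_0(E_\tau)\le W\,\mathbb E_0[U]$. Since $3^j\le T^{0.28}$, the average of $\mathbb P_\tau(E_\tau)$ over $\tau$ is
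$$\mathcal O\big(T^{0.28+2/3-1}\log^2T\big)=o(1).$$

The number of forced pulls of arm 2 in the block has mean $\alpha W/2\le j/2$. By Markov's inequality it exceeds $j$ with probability at most $1/2$. If it does not exceed $j$ and $E_\tau$ fails, then arm 1 is pulled at least $W-j$ times in the block. So, on average over $\tau$,
$$\mathbb E_\tau[\overline N_{1,T}]\ge\big(\tfrac12-o(1)\big)W-j.$$

All gaps equal $1/4$, so $4\mathcal R_T=\mathbb E_\tau[\overline N_{1,T}+\overline N_{2,T}]$. For $\alpha=2/\sqrt T$ we have $W\sim\frac18\sqrt T\log T$, which proves (a). For general $\alpha$, the forced pulls before $\tau$ give $\mathbb E_\tau[\overline N_{2,T}]\ge\alpha(\tau-1)/2$. Therefore
$$\mathcal R_T\ge\Omega\big(\alpha T+\min(1/\alpha,\,T^{2/3})\log T\big)-\mathcal O(\log T)=\Omega\big(\sqrt{T\log T}\big),$$
which proves (b). ∎
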